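# Global Model Reference Adaptive Control of Gain Scheduled Systems with Constrained Inputs: An Exact Integral Test for the Open-Loop Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much open-loop growth is compatible with global adaptive control of gain scheduled plants under input saturation. The plants satisfy a matching condition, their reference models have a known common Lyapunov matrix, and measurements are free of noise. Suppose that the open-loop transition matrix grows at most like a nondecreasing function $g(t)$. Firstly, for every family that depends in a Lipschitz way on $p$ unknown constants, one controller is shown to achieve global asymptotic tracking of all strictly feasible commands if
$$\int_1^\infty \frac{dt}{t\,g(t)^p}=\infty .$$
If $g$ is bounded, one controller does this for all continuous dependences on the scheduling variable. Secondly, the integral test is shown to be exact. Whenever the integral converges, there is a smooth $p$-parameter family with growth at most $g$ and a known reference model that no causal controller globally stabilizes. Each member of this family can be globally stabilized when it is known. Thirdly, for arbitrary continuous dependence of the plant and reference matrices on the scheduling variable, boundedness of $g$ is shown to be necessary.

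## 1 Mathematical Preliminaries

Norms are Euclidean. The rectangular saturation $R_s(v)$ clips the $i$th entry of $v$ to $[-v_{i,\max},v_{i,\max}]$, and it is 1-Lipschitz. The letter $c$ denotes positive constants that may change from line to line.

### 1.1 Radial Saturation Function

**Definition 1.** The radial saturation is $S(z)=z/\max\{1,\|z\|\}$.

The next lemma uses a finite-horizon form of the norm of Rota and Strang [15].

**Lemma 1.** *Let $A(t)$, $d(t)$ and $\eta(t)\ge0$ be bounded and measurable on $[t_a,t_b]$. Suppose that the transition matrix of $A$ satisfies $\|\Phi(t,s)\|\le M$ for $t_a\le s\le t\le t_b$. If*
$$\dot z=A(t)z-\eta(t)S(z)+d(t),$$
*then $N(t)=\max_{t\le\tau\le t_b}\|\Phi(\tau,t)z(t)\|$ is Lipschitz, $\|z\|\le N\le M\|z\|$, and almost everywhere*
$$\dot N\le-\eta\min\{1,N\}+M\|d\|. \tag{1}$$

*Proof.* The first two claims follow from the definition. Put $\theta=\eta/\max\{1,\|z\|\}$, so that $\dot z=(A-\theta I)z+d$. For $s<t$, variation of constants gives
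$$N(t)\le e^{-\int_s^t\theta}N(s)+M\int_s^t\|d\|.$$
Hence $\dot N\le-\theta N+M\|d\|$. Since $\|z\|\le N$, we have $\theta N\ge\eta\min\{1,N\}$. ∎

### 1.2 Two Auxiliary Results

**Lemma 2.** *On $[s,s+T]$, let $\dot y=-\kappa(t)y+d(t)$ with $\kappa\ge0$, and let $\|\sigma(t)\|\le\Gamma_1\kappa(t)+\Gamma_2/T$. Put $Y_0=\|y(s)\|+\int\|d\|$. Then $\|y\|\le Y_0$ and $\int|\sigma^{\mathsf T}y|\le(\Gamma_1+\Gamma_2)Y_0$.*

*Proof.* Integrating $\frac{d}{dt}\|y\|\le-\kappa\|y\|+\|d\|$ bounds both $\|y\|$ and $\int\kappa\|y\|$ by $Y_0$. ∎

**Lemma 3** (Peano curve, see [16]). *For every integer $p\ge1$ there is a 1-periodic surjection $H:\mathbb R\to[-1,1]^p$ with $\|H(s)-H(t)\|\le c|s-t|^{1/p}$.*

The periodic version is obtained by traversing the usual curve forward and then backward.

## 2 Linear Parameter Dependent Plant and Reference Model

### 2.1 Problem Formulation

We use the model of Pakmehr and Yucelen [1]:
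$$\dot x=A(\alpha(t))x+BR_s(v)+B_rr,\qquad \dot x_m=A_m(\alpha(t))x_m+B_rr. \tag{2}$$
Here $x\in\mathbb R^n$ and $v\in\mathbb R^m$. The command $r$ is bounded and measurable, and the scheduling signal $\alpha$ is measurable with values in a compact box $\Omega$. The tracking error is $e=x-x_m$.

The *design data* are $\Omega$, $B$, $B_r$, the saturation limits, and two symmetric positive definite matrices $P$ and $Q$. Put $\lambda=\lambda_{\min}(Q)/\lambda_{\max}(P)$.

**Assumption 1.** The functions $A_m$ and $K^*$ are continuous on $\Omega$, and for all $\alpha\in\Omega$,
$$A_m(\alpha)=A(\alpha)+BK^{*\mathsf T}(\alpha),\qquad PA_m(\alpha)+A_m^{\mathsf T}(\alpha)P\le-Q. \tag{3}$$

We call such a pair $\pi=(A_m,K^*)$ a *plant*, since it determines $A$. Distances between pairs are taken in the supremum norm. By (3), $x_m$ is bounded.

**Definition 2.** A *growth bound* is a continuous nondecreasing function $g:[0,\infty)\to[1,\infty)$. A plant *has growth $g$* if there is a constant $C$ such that the transition matrix of $A(\alpha(t))$ satisfies
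$$\|\Phi(t,s)\|\le Cg(t-s),\qquad t\ge s\ge0, \tag{4}$$
for every scheduling signal. A bounded $g$ corresponds to uniform Lyapunov stability of the open loop.

**Definition 3.** A *controller* is a causal map from the signals $(x,\alpha,x_m)$ to $v$ that is well posed in the following sense. Let $x_m$ be continuous. Let $F(t,x)$ and $a(t,x)\in\Omega$ be measurable in $t$ and locally Lipschitz in $x$, with $F$ of at most linear growth, locally uniformly in $t$. Then the loop formed with $\dot x=F(t,x)+BR_s(v)$ and $\alpha=a(t,x)$ has exactly one solution on each finite interval, from each initial state.

The controller may be nonlinear, time-varying and of unlimited memory. It may be designed with full knowledge of the family to which the plant belongs.

**Definition 4.** A controller *solves* a plant if $e(t)\to0$ for all initial states, scheduling signals and commands for which the reference trajectory is *strictly feasible*:
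$$\limsup_{t\to\infty}\big|[K^{*\mathsf T}(\alpha(t))x_m(t)]_i\big|<v_{i,\max},\qquad i=1,\dots,m. \tag{5}$$
This includes regulation, where $r=0$ and $x_m=0$.

### 2.2 Statement of the Main Result

**Theorem 1.** *Let $g$ be a growth bound.*

*(a) Let $p\ge1$ be an integer. The condition*
$$\int_1^\infty\frac{dt}{t\,g(t)^p}=\infty \tag{6}$$
*is necessary and sufficient for the following property. For all design data and every Lipschitz family of plants $(\pi_\beta)_{\beta\in[-1,1]^p}$, one controller solves all members that have growth $g$.*

*(b) Boundedness of $g$ is necessary and sufficient for the following property. For all design data, one controller solves all plants that have growth $g$.*

*In both parts, necessity remains true when only plants that can be solved individually are admitted.*

Sufficiency is Theorem 2, and necessity is Theorems 3 and 4.

**Remark 1.** For $g(t)=(1+\log(1+t))^b$ with $b\ge0$, condition (6) holds exactly when $b\le1/p$. It fails for every positive power of $t$, and in particular for the linear growth of a double integrator. The test describes what a growth bound guarantees. A particular family with faster growth may still be solvable.

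## 3 Global Adaptive Control with Constrained Inputs - Part I: Control Design

### 3.1 Introduction

Kárason and Annaswamy [2] proved boundedness for model reference adaptive control under saturation, with restricted initial conditions when the plant is unstable. Gain scheduled adaptive designs appear in [3] and [1]. The saturated design in [1] addresses boundedness. Its global statement uses a strict common Lyapunov inequality for the open loop, and its other statement is regional.

A known stabilizable time-invariant plant can be globally stabilized by bounded inputs whenever it has no exponential growth [4]. Time-varying uncertainty can be tolerated in a known feedforward structure [5], and global stochastic stabilization of unknown time-invariant plants is studied in [6]. These results suggest that an unknown gain scheduled plant might also be allowed polynomial growth. Theorem 1 shows that the limit is much lower.

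This section proves sufficiency. The design borrows the prescribed dense search of Mårtensson [7], error feedback into the reference model [8], and a shrinking error envelope as in [9]. The new point is the accounting of the search. The effect of a wrong guess is bounded by its error, multiplied by its duration and by the open-loop growth. Along a Peano curve, the guesses just before an accurate one are also nearly accurate, and this yields (6).

### 3.2 Model Reference Adaptive Control

#### 3.2.1 Adaptive Control

A *candidate* is a pair $\hat\pi=(\hat A,\hat K)$ of polynomial functions of $\alpha$ with $P\hat A+\hat A^{\mathsf T}P\le-Q/2$ on $\Omega$. By the Weierstrass theorem, every plant is a uniform limit of candidates with rational coefficients.

Fix candidates $\hat\pi_k$ and numbers $\eta_k\in(0,1]$ for $k\ge0$. Let $V=e^{\mathsf T}Pe$. Start with $\xi=0$, and perform the following steps for $k=0,1,2,\dots$

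*Sweep $k$.* For $2^k$ units of time, apply
$$\dot\xi=\hat A_k(\alpha)\xi+\eta_kS(e-\xi),\qquad v=\hat K_k^{\mathsf T}(\alpha)(x_m+\xi). \tag{7}$$

*Hold.* Let $t_b$ be the end of the sweep. If $\|e(t_b)\|>1$, go directly to the next sweep without changing $\xi$. Otherwise apply $v=-(1+t)B^{\mathsf T}Pe$ for as long as
$$V(t)<V(t_b)e^{-\lambda(t-t_b)}+(1+t)^{-1/2}. \tag{8}$$
If (8) fails, reset $\xi$ to zero and go to the next sweep.

Each mode is locally Lipschitz and every sweep lasts at least one unit of time. The controller is therefore well posed.

#### 3.2.2 Stability Analysis

Write $G_k=g(2^{k+1})$.

**Lemma 4.** *Let $\pi$ have growth $g$, and let $\delta_j$ be its distance from $\hat\pi_j$. Suppose that for every $\varepsilon>0$ there are arbitrarily large $k_0$, each with some $k>k_0$, such that $\eta_j\le\varepsilon$ for $k_0\le j\le k$ and*
$$\frac{G_k}{\eta_k}\Big(G_{k_0}2^{k_0-k}+\sum_{j=k_0}^k2^{j-k}\delta_j\Big)\le\varepsilon. \tag{9}$$
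*Then the controller solves $\pi$.*

*Proof.* Fix a solution that satisfies (5). If some hold lasts forever, then $e\to0$ by (8). Suppose instead that all sweeps take place. We derive a contradiction by taking $\varepsilon$ small and $k_0$ large. The constants below may depend on the solution, but not on $\varepsilon$, $k_0$ or $k$.

**Step 1: Error dynamics.** By (2) and (3),
$$\dot e=Ae+B\big(R_s(v)-K^{*\mathsf T}x_m\big). \tag{10}$$
During sweep $j$, the variable $z=e-\xi$ therefore obeys $\dot z=Az-\eta_jS(z)+d$, where
$$d=(A_m-\hat A_j)\xi+B\big[R_s\big(\hat K_j^{\mathsf T}(x_m+\xi)\big)-K^{*\mathsf T}(x_m+\xi)\big].$$

All candidates share the matrix $P$, so $\|\xi\|\le c$ in every sweep. In sweeps $k_0,\dots,k$ we also have
$$\|\xi\|\le c\,(e^{-\lambda s/4}+\varepsilon), \tag{11}$$
where $s$ is the time spent in sweeps since sweep $k_0$ began.

By (5) and (11), there is a constant $s_0$ such that $K^{*\mathsf T}(x_m+\xi)$ lies within the saturation limits for $s\ge s_0$, provided that $\varepsilon$ is small and $k_0$ is large. Since $R_s$ is 1-Lipschitz,
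$$\|d\|\le c\delta_j+c\,\mathbf 1_{\{s<s_0\}}. \tag{12}$$
We take $2^{k_0}\ge s_0$, so that the last term vanishes in sweep $k$.

**Step 2: The error is small after sweep $k$.** At the end of any hold, $\|e\|\le c$ by (8). Apply (4) to (10), starting at time zero or at the end of the latest hold. This gives $\|e\|\le cG_{k_0}2^{k_0}$ at the start of sweep $k_0$.

Let $t_a$ be the start of sweep $k_0$, or the end of the last hold before sweep $k$ if that is later. Let $t_b$ be the end of sweep $k$. There is no hold between these times. Hence $t_b-t_a\le2^{k+1}$, and in either case $\|z(t_a)\|\le cG_{k_0}2^{k_0}$.

Apply Lemma 1 with $M=CG_k$. By (1), (9) and (12), there is a constant $c_1$ such that

- $N\le c_1\varepsilon\eta_k2^k$ at the start of sweep $k$;
- $M\|d\|\le c_1\varepsilon\eta_k$ throughout sweep $k$.

Let $4c_1\varepsilon\le1$. In sweep $k$, (1) then gives $\dot N\le-3c_1\varepsilon\eta_k$ whenever $N\ge4c_1\varepsilon$. The sweep has length $2^k$, so $\|z(t_b)\|\le4c_1\varepsilon$. Together with (11), this shows that $\|e(t_b)\|$ can be made arbitrarily small with $t_b$ arbitrarily large.

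**Step 3: The next hold never ends.** A hold starts at such a time $t_b$. While (8) is true, $e$ stays small. By (5), the vector $K^{*\mathsf T}x=K^{*\mathsf T}x_m+K^{*\mathsf T}e$ then lies within the saturation limits.

Put $w=B^{\mathsf T}Pe$. From $\dot e=A_me+B(R_s(v)-K^{*\mathsf T}x)$ we obtain
$$\dot V\le-\lambda V+2\sum_iw_i\,[R_s(v)-K^{*\mathsf T}x]_i .$$
If input $i$ is saturated, its summand is nonpositive. Otherwise the summand is at most
$$-(1+t)w_i^2+v_{i,\max}|w_i|\le \frac{v_{i,\max}^2}{4(1+t)}.$$
Thus $\dot V\le-\lambda V+c/(1+t)$, which gives
$$V(t)\le V(t_b)e^{-\lambda(t-t_b)}+\frac{c}{1+t}.$$
For large $t_b$, equality in (8) is never reached. This contradicts the assumption that all sweeps take place. ∎

**Theorem 2.** *Fix any design data and a growth bound $g$.*

1. *If (6) holds and $(\pi_\beta)_{\beta\in[-1,1]^p}$ is a Lipschitz family, one controller solves all members that have growth $g$.*
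2. *If $g$ is bounded, one controller solves all plants that have growth $g$.*
3. *If $g(t)=O(\sqrt t)$, each plant with growth $g$ is solved by a controller designed for it.*

*Proof.* In each case we choose $(\hat\pi_k,\eta_k)$ and verify the hypothesis of Lemma 4.

**Case 1.** By monotonicity, (6) is equivalent to $\sum G_k^{-p}=\infty$. Define
$$\Sigma_k=1+\sum_{j\le k}G_j^{-p},\qquad a_k=\frac{G_k^{-p}}{\Sigma_k},\qquad\eta_k=\Sigma_k^{-1/(2p)}.$$
Then $\eta_k\to0$ and $G_ka_k^{1/p}=\eta_k^2$. A divergent positive series still diverges after division by its partial sums, so $\sum a_k=\infty$.

Call $k$ a *record* if $a_j\le(3/2)^{k-j}a_k$ for all $j\le k$. If $k$ is not a record and $j$ is the last record before it, then $a_k\le(2/3)^{k-j}a_j$. The non-records that directly follow $j$ thus contribute at most $2a_j$. Hence the sum of $a_k$ over the records diverges.

Let $\varphi_k$ be the sum of $a_j$ over the records $j\le k$. Choose a candidate $\hat\pi_k$ within $4^{-k}$ of $\pi_{H(\varphi_k)}$, with $H$ as in Lemma 3.

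Let $\beta$ be the true parameter. Since $H$ is periodic and onto, there are infinitely many $k$ for which $\beta=H(\varphi)$ with some $\varphi\in(\varphi_{k-1},\varphi_k]$. Each such $k$ is a record. For $j\le k$ it follows that
$$|\varphi_j-\varphi|\le\sum_{i=j}^ka_i\le3(3/2)^{k-j}a_k .$$
Lemma 3 and the Lipschitz condition give $\delta_j\le c(3/2)^{k-j}a_k^{1/p}+4^{-j}$. Therefore
$$\sum_{j\le k}2^{j-k}\delta_j\le ca_k^{1/p}+2^{1-k}.$$

The record property also gives $G_k/\eta_k=\eta_ka_k^{-1/p}\le c(3/2)^k$. The left side of (9) is consequently at most
$$c\eta_k+cG_{k_0}2^{k_0}(3/4)^k .$$
For each fixed $k_0$, this tends to zero along the chosen indices $k$. Since $\eta_j\to0$, Lemma 4 applies.

**Case 2.** List all pairs $(\hat\pi,\eta)$ in which $\hat\pi$ is a candidate with rational coefficients and $1/\eta$ is a positive integer. Repeat each pair infinitely often. Use the $l$th entry of the list in the sweeps $l^2\le k<(l+1)^2$, for $l\ge0$.

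Let $G=\sup g$. Given $\varepsilon$, choose a listed pair with $\eta\le\varepsilon$ whose distance from the plant is $\delta\le\varepsilon\eta/(4G)$. Whenever this pair is the $l$th entry, take $k_0=l^2$ and $k=l^2+2l$. The left side of (9) is at most $G^24^{-l}/\eta+\varepsilon/2$, which is below $\varepsilon$ for large $l$.

**Case 3.** Take $\delta_k\le4^{-k}$ and $\eta_k=1/(k+1)$. For fixed $k_0$, the left side of (9) is $O(k2^{-k/2})$. ∎

**Remark 2.** The proof uses (4) only along the scheduling signal that actually occurs. It therefore covers plants that obey (4) only under a rate bound, as well as endogenous scheduling. The controller knows neither the constant in (4) nor the margin in (5).

### 3.3 Conclusions

Global asymptotic tracking was obtained under (6), and without any parameterization for uniformly Lyapunov stable open loops. The construction is an existence proof. Its transients can be very long, its hold gain is unbounded, and measurement noise is not treated.

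## 4 Global Adaptive Control with Constrained Inputs - Part II: Necessity of the Integral Test

### 4.1 Introduction

Limits that apply to all feedback laws are known for uncertain discrete-time systems [10, 11, 12]. There the obstruction comes from the size or growth of a nonlinearity, and the input is unconstrained. Subexponential growth of switched linear systems is studied in [13, 14].

This section connects such growth with a limit on adaptation. In the family below, any effort to reduce a large state charges a combination of states that depends on the unknown parameter. The scheduling signal then releases the charge in a burst. Each burst rules out only a small ball of parameters, and the volumes of these balls are summable when (6) fails.

### 4.2 A Family with a Known Reference Model

**Theorem 3.** *Suppose that the integral in (6) is finite. There are design data with $n=p+5$, $m=p+3$, and a family $\pi_\beta=(A_m,K_\beta^*)$, $\beta\in[-1,1]^p$, with the following properties.*

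1. *The family is $C^\infty$ in $(\alpha,\beta)$, and $A_m$ does not depend on $\beta$.*
2. *Every member has growth $g$ and can be solved individually.*
3. *Let $r=0$ and $x_m=0$. For every controller and every large $R$, there are an initial state of norm $R$ and a scheduling signal with $\|\dot\alpha\|\le c$ such that*
$$\|x(t)\|\ge R/3\qquad\text{for all }t\ge0,$$
*for all $\beta$ outside a set of measure at most $\epsilon(R)$. Here $\epsilon(R)\to0$ as $R\to\infty$, and $c$ and $\epsilon(\cdot)$ depend only on the family.*

*Proof.* **Step 1: The family.** Define
$$\rho_0(s)=\max\{1/g(e^{s/2}),\,(1+s)^{-2}\}\quad(s\ge0),\qquad\rho_0(s)=1\quad(s<0).$$
Let $\rho$ be the convolution of $\rho_0$ with a smooth probability density supported in $[0,1]$. Then $\rho$ is smooth and nonincreasing, each of its derivatives is bounded, and $\rho_0(s)\le\rho(s)\le\rho_0(s-1)$. The hypothesis gives $\int_0^\infty\rho^p<\infty$.

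Fix a smooth map $\psi:\mathbb R^p\to\mathbb R^p$ with $\psi(Y)=Y/\|Y\|^2$ for $\|Y\|\ge1$. The scheduling vector is
$$\alpha=(\mu,\varsigma,\omega,\gamma,Y_1,Y_2)\in[0,1]^2\times[-1,1]^{p+4},$$
where $\gamma\in\mathbb R^2$, $Y_1\in\mathbb R^p$, and the other entries are scalars. For $\mu>0$, put
$$\kappa=e^{-1/\mu},\qquad\sigma_\beta=\frac{400\,\kappa}{\rho(1/\mu)}\,\psi\Big(\frac{Y_1+\beta Y_2}{\rho(1/\mu)}\Big).$$
Set both to zero at $\mu=0$. Each derivative of these functions is bounded by $e^{-1/\mu}$ times a polynomial in $1/\mu$, so both are $C^\infty$.

The state is $x=(f,w,h,q)\in\mathbb R^2\times\mathbb R^p\times\mathbb R\times\mathbb R^2$. All saturation limits equal one, and we write $R_s(v)=(\bar v_f,\bar v_w,\bar v_h)$. With $y=w+\beta q_2$ and $Jq=(-q_2,q_1)$, the plant is
$$\begin{aligned}
\dot f&=-f+\bar v_f, &\dot y&=-\kappa y+\beta\gamma^{\mathsf T}f+\bar v_w,\\
\dot h&=-h+\sigma_\beta^{\mathsf T}y+\bar v_h,\qquad &\dot q&=-\kappa q+\omega Jq+f+(\varsigma h,0).
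\end{aligned}\tag{13}$$
In the measured coordinate $w$, the second equation reads
$$\dot w=-\kappa w+\beta(\gamma^{\mathsf T}f-f_2-\omega q_1)+\bar v_w. \tag{14}$$

The reference model has the same equation for $q$, together with $\dot w=-w$, $\dot h=-h$ and $\frac{d}{dt}(f+q)=-(f+q)$. It does not involve $\beta$. It differs from the plant only in the actuated rows, so the matching condition holds with a smooth $K_\beta^*$.

Along the reference model, the function $U=\|q\|^2+\|f+q\|^2+\|w\|^2+h^2$ satisfies
$$\tfrac12\dot U\le-U+\|q\|\big(\|f+q\|+|h|\big)\le-(1-2^{-1/2})U.$$
This supplies $P$ and $Q$, and proves property 1.

**Step 2: Open-loop growth.** Let $T\ge1$ and $g_1(T)=\min\{g(T),(1+2\log T)^2\}$.

- If $1/\mu\le2\log T$, then $\|\sigma_\beta\|\le cg_1(T)\kappa$.
- Otherwise, $\|\sigma_\beta\|\le ce^{-1/\mu}(1+1/\mu)^2\le c/T$.

Consider (13) with zero input on an interval $[s,s+T]$, under any scheduling signal. The state $f$ decays exponentially. Lemma 2 therefore bounds $\|y\|$ and $\int|\sigma_\beta^{\mathsf T}y|$ by $cg_1(T)\|x(s)\|$. The same bound follows for $|h|$ and $\int|h|$. It also holds for $\|q\|$, because $\frac{d}{dt}\|q\|\le\|f\|+|h|$.

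On intervals shorter than one, the transition matrix is bounded. Property 2 now follows from Theorem 2(3).

**Step 3: An auxiliary trajectory.** Put $D=(1+\|w\|^2+q_2^2)^{1/2}$. Connect the given controller to the system that consists of the equations for $f$ and $q$ in (13) and
$$\dot w=-\kappa w+\bar v_w,\qquad\dot h=-h+400\kappa D+\bar v_h. \tag{15}$$
This system does not involve $\beta$. Start it from $q=(R,0)$ with all other states zero, and schedule it by
$$Y_1=\frac wD,\qquad Y_2=\frac{q_2}D,\qquad\gamma=-\frac q{\|q\|},\qquad\omega=\frac{\gamma^{\mathsf T}f-f_2}{q_1}. \tag{16}$$

Let $\ell=\|q\|+q_2$. The entries $\mu$ and $\varsigma$ are zero except during *bursts*. A burst starts whenever $q_2$ reaches $\ell/4$ outside a burst. Let $L$ be the value of $\ell$ at that moment, put $\tau=\sqrt L/100$, and measure time from that moment. The burst lasts $\tau+5$ units of time, and during it:

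- $\mu=\chi/\log(D/\sqrt L)$, where $\chi$ rises linearly from 0 to 1 on $[0,1]$ and returns linearly to 0 on $[\tau+4,\tau+5]$;
- $\varsigma$ rises linearly from 0 to 1 on $[2,3]$ and returns linearly to 0 on $[\tau+3,\tau+4]$.

To define these rules for all states, bound the denominators below by one and clip $\alpha$ to $\Omega$. Definition 3 then gives a solution, constructed one burst at a time. The estimates below hold until the first time a truncation becomes active, and they show that this never happens when $R$ is large.

We have $\|f\|\le\sqrt2$ and $h\ge-1$ at all times. From (13) and (16),
$$\dot q_2=-\kappa q_2+\gamma^{\mathsf T}f,\qquad\dot\ell=-\kappa\ell+\varsigma h\frac{q_1}{\|q\|},\qquad q_1^2=\ell(\ell-2q_2). \tag{17}$$
In particular, $\ell$ is constant between bursts, whatever the controller does.

Consider a burst with $L\ge R$. The choice of $\mu$ gives $\kappa D\le\sqrt L$, with equality when $\chi=1$. Hence $|\dot q_2|\le\sqrt L+\sqrt2$, so $q_2\ge L/5$ throughout the burst. It follows that
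$$\kappa\le5/\sqrt L,\qquad 1/\mu\ge\tfrac13\log L,\qquad 1\le E:=e^{\int_0^t\kappa}\le1.1. \tag{18}$$

By (15), $h\ge-1+400(1-e^{-1})\sqrt L\ge200\sqrt L$ on $[2,\tau+4]$. Thus $E\ell$ is nondecreasing. Also $Eq_2=L/4+O(\sqrt L)$. Therefore $0<q_2\le\ell/3$, which implies $q_1/\|q\|\ge\sqrt3/2$.

On $[3,\tau+3]$, the quantity $E\ell$ consequently increases by at least $\sqrt3L$. At the end of the burst we have $\ell\ge2L$ and $q_2<\ell/4$.

By induction, the burst numbered $k=0,1,\dots$, if it occurs, has level $L_k\ge2^kR$. At all times $\ell\ge R/1.1$ and $q_2\le\ell/3$. Equation (17) gives
$$q_1\ge\ell/\sqrt3\ge R/2. \tag{19}$$

For the rate bound, note that $|h|\le c\sqrt\ell$, and that $|q_2|\le q_1^2$ by (17). Hence $\|\dot q\|/\|q\|$ and $|\dot q_1|/q_1^2$ are bounded. So are $\dot f$ and $\|(\dot w,\dot q_2)\|/D$. Differentiating the scheduling rules gives $\|\dot\alpha\|\le c$.

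**Step 4: Most plants produce this trajectory.** Call $\beta$ *detected* if, at some time with $\mu>0$,
$$\|w+\beta q_2\|<\rho(1/\mu)D. \tag{20}$$
If $\beta$ is never detected, then $\sigma_\beta^{\mathsf T}y=400\kappa D$ at all times. Moreover, the term multiplying $\beta$ in (14) vanishes by (16).

The auxiliary trajectory then satisfies the closed-loop equations of plant $\beta$, under the scheduling signal just constructed. By uniqueness, it is the solution of that closed loop, and (19) holds for it.

It remains to measure the detected set. Put $\rho_k=\rho(\frac13\log(2^kR))$, which is at most $1/2$ for large $R$. Suppose that (20) holds during burst $k$. By (18), $\|w\|\le\sqrt p\,q_2+D/2$. Hence $D\le cq_2$ and
$$\|\beta+w/q_2\|\le c\rho_k .$$

During this burst, $Ew$ and $Eq_2$ change by $O(\sqrt{L_k})$, while $Eq_2\ge L_k/5$. Their ratio $w/q_2$ is bounded at the detection time, so it changes by $O(L_k^{-1/2})$. All parameters detected in burst $k$ thus lie in one ball of radius $c(\rho_k+L_k^{-1/2})$. The detected set has measure at most
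$$\epsilon(R)=c\sum_{k\ge0}\Big[\rho\big(\tfrac13\log(2^kR)\big)+(2^kR)^{-1/2}\Big]^p .$$
Since $\rho^p$ is monotone and integrable, $\epsilon(R)\to0$. ∎

**Remark 3.** The controller may depend on $R$, so semi-global stabilization also fails. Without saturation, the single linear law $v=-kB^{\mathsf T}Px$ stabilizes the whole family for large $k$, because $K_\beta^*$ is uniformly bounded.

### 4.3 Conclusions

Theorem 1(a) is proved. Its necessity part holds for smooth, matched, noise-free plants with a known reference model and a bounded scheduling rate. For this family, removing either the uncertainty or the saturation restores global stabilizability.

## 5 Global Adaptive Control with Constrained Inputs - Part III: Arbitrary Continuous Schedules

### 5.1 Introduction

The engine model in [1] is driven through first-order input filters, and aging alters the engine matrices behind those filters. This section uses the same filtered structure. It shows that no unbounded growth can be tolerated when the unknown matrices are only assumed to be continuous.

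### 5.2 A Family with Filtered Inputs

**Theorem 4.** *Let $g$ be an unbounded growth bound. There is a family*
$$\dot x^p=A_\beta^p(\alpha)x^p+B_\beta^p(\alpha)u,\qquad\dot u=-u+R_s(v),\qquad x^p,u\in\mathbb R^6,$$
*indexed by $\beta\in\mathbb R^5$ with $\|\beta\|\le1/2$, that has the following properties.*

1. *The matrices are continuous in $(\alpha,\beta)$. Assumption 1 holds with the same constant $K^*$, $P$ and $Q$ for all $\beta$.*
2. *Every member has growth $g$ and can be solved individually.*
3. *Let $r=0$ and $x_m=0$. For every controller and every $R\ge8$, there are an initial state of norm $R$ and a scheduling signal with $\|\dot\alpha\|\le c$ such that $\|x(t)\|\ge R$ for all $t\ge0$, for all $\beta$ outside a set of measure at most $c/R^2$.*

*Proof.* **Step 1: The family.** After replacing $g$ by $\min\{g,\sqrt{1+t}\}$, we may assume that $g(t)=O(\sqrt t)$. Take all saturation limits equal to one.

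Write $x^p=(w,q)$ and $u=(u_w,f)$, with $q$ and $f$ scalar. Let $\alpha=(\alpha_1,\theta,Y_1,Y_2)\in[-1,1]^8$, with $Y_1\in\mathbb R^5$. For $\theta\ne0$, define
$$Y=Y_1+\beta Y_2,\qquad Z=\max\{\|Y\|,|\theta|^{3/4}\},\qquad\mu=|\theta|/Z,$$
$$\sigma=(\alpha_1-1)\frac{\theta Y}{Z^2},\qquad\kappa=\frac{\mu}{2g(1/\mu)},\qquad b=\frac{\kappa Y}{\theta}.$$
Set $\sigma$, $\kappa$ and $b$ to zero when $\theta=0$. We have
$$\mu\le|\theta|^{1/4},\qquad\|\sigma\|\le2\mu,\qquad\|b\|\le\frac1{2g(1/\mu)}.$$
Since $g$ is unbounded, $\sigma$, $\kappa$ and $b$ are continuous. With $y=w+\beta q$, the plant is
$$\dot y=-\kappa y+u_w+(\alpha_1\beta+b)f,\qquad\dot q=\sigma^{\mathsf T}y+f. \tag{21}$$

In the coordinates $(w,q)$, the matrix $B_\beta^p$ has identity diagonal blocks and one off-diagonal block $(\alpha_1-1)\beta+b$. That block has norm at most $3/2$, so $B_\beta^p+B_\beta^{p\mathsf T}\ge I/2$.

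Put $\tilde u=u+k_1x^p$ and $K^{*\mathsf T}x=u-k_2\tilde u$. Under this unsaturated feedback, the derivative of $\|x^p\|^2+\|\tilde u\|^2$ is at most
$$-(k_1/2-c)\|x^p\|^2+c'\|x^p\|\|\tilde u\|-(2k_2-c')\|\tilde u\|^2,$$
where $c'$ depends only on $k_1$. Choosing first $k_1$ and then $k_2$ large proves property 1.

For $T\ge1$, the cases $\mu\ge1/T$ and $\mu<1/T$ give $\|\sigma\|\le4g(T)\kappa+2/T$. In open loop $u$ decays exponentially, so Lemma 2 yields (4). Theorem 2(3) completes the proof of property 2.

**Step 2: An auxiliary trajectory.** Let $D=(1+\|w\|^2+q^2)^{1/2}$. Connect the controller to
$$\dot w=u_w,\qquad\dot q=f^2,\qquad\dot u=-u+R_s(v),\qquad\alpha=(f,\,f/D,\,w/D,\,q/D), \tag{22}$$
with $\alpha$ clipped to $\Omega$. Start from $q=R$, $w=0$, $u=0$. Every entry of $u$ remains in $[-1,1]$, so the clipping is inactive. Also $q\ge R$ and $\|\dot\alpha\|\le c$.

Along this trajectory $Y=y/D$, so $bf=\kappa y$. The first equation of (21) therefore holds for every $\beta$.

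Call $\beta$ *detected* if $\|Y\|<|\theta|^{3/4}$ at some time. If it is never detected, then $\sigma^{\mathsf T}y=(f-1)f$, and the second equation of (21) holds as well. By uniqueness, the auxiliary trajectory is then the closed-loop solution for plant $\beta$ under this scheduling signal.

**Step 3: The detected set.** Let $q_j=q(j)$ and $f_j=\max_{[j,j+1]}|f|$. Since $|f|\le1$ and $|\dot f|\le2$,
$$f_j^3/16\le q_{j+1}-q_j\le1. \tag{23}$$

Suppose that $\beta$ is detected at a time in $[j,j+1]$. Then $f_j>0$. Since $R\ge8$, at that time $\|w+\beta q\|<D/4$. This gives $\|w\|<q+1/3$ and $D\le3q$. Consequently
$$\|\beta+w/q\|<(D/q)^{1/4}(|f|/q)^{3/4}\le\rho_j:=2(f_j/q_j)^{3/4}\le1/2 .$$

On the whole interval we then have $\|w\|\le2q$, so the curve $-w/q$ has speed at most one. Its $\rho_j$-neighborhood is covered by at most $2/\rho_j$ balls of radius $2\rho_j$. In $\mathbb R^5$, these balls have total volume at most $c\rho_j^4\le cf_j^3/q_j^3$.

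By (23), the detected set has measure at most
$$c\sum_{j\ge0}\frac{q_{j+1}-q_j}{q_j^3}\le c\int_R^\infty\frac{dq}{(q-1)^3}\le\frac c{R^2}. \qquad ∎$$

**Remark 4.** The scheduling signal in (22) is endogenous. The family has only five parameters, so the Lipschitz hypothesis in Theorem 1(a) cannot in general be weakened to continuity.

### 5.3 Conclusions

Theorem 4 completes the proof of Theorem 1. With $p$ unknown constants, the admissible growth bounds are exactly those that satisfy (6). With arbitrary continuous schedules, they are exactly the bounded ones.

In Theorem 4, unlike Theorem 3, the matrix $A_m$ varies with $\beta$. The exact threshold for a known $A_m$ and an arbitrary continuous $K^*$ is not determined here. Theorem 2 shows that bounded growth suffices in that setting. Theorem 3 shows that a result valid in all dimensions requires (6) for every $p$.
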